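# A Short Convergence Proof for Truly Alternating Least-Squares in CCA

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Xu and Li on truly alternating least-squares (TALS) for top-$k$ canonical correlation analysis (CCA). Like the original, it needs a gap $\sigma_k>\sigma_{k+1}$, an initial angle below $\pi/2$, and sufficiently accurate inner solves. The proof follows one vector through one least-squares solve. Beyond elementary linear algebra, it uses only the textbook rate of accelerated gradient descent (AGD). With a prescribed number of AGD steps per solve, it also gives a slightly better running time.

**Introduction** Xu and Li [1] proved that TALS-CCA converges linearly and bounded its total cost (Theorem 1 of their supplement, whose numbering we use). Their proof adapts that of Ge et al. [2]. It composes the two updates of an iteration, estimates a matrix formula for the tangent of a principal angle, and separately bounds the warm start in Frobenius norm.

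These matrix estimates can be avoided. On a quadratic, AGD is linear in its starting point and right-hand side. Its guarantee therefore holds for every linear combination of the $k$ columns, and the warm start, the solver error and the contraction can all be checked on a single vector. We prove both the iteration count and the running time in this way. The momentum variant (Theorem 2 of [1]) is not considered.

**Notations** For data $X\in\mathbb R^{d_x\times n}$, $Y\in\mathbb R^{d_y\times n}$ and $r_x,r_y\ge0$, let
$$C_{xx}=\tfrac1nXX^\top+r_xI,\qquad C_{yy}=\tfrac1nYY^\top+r_yI,\qquad C_{xy}=\tfrac1nXY^\top,$$
with $C_{xx}$ and $C_{yy}$ positive definite. Lengths $\|\cdot\|$, angles and orthogonality refer to the $C_{xx}$-inner product on $\mathbb R^{d_x}$ and the $C_{yy}$-inner product on $\mathbb R^{d_y}$. For a matrix $\xi$ with $k$ columns, $\|\xi\|=\max_{\|a\|_2=1}\|\xi a\|$.

Let $1\ge\sigma_1\ge\dots\ge\sigma_r>0=\sigma_{r+1}$ be the canonical correlations and $u_i,v_i$ the orthonormal canonical vectors, so that
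$$A:=C_{xx}^{-1}C_{xy}=\sum_{i=1}^r\sigma_iu_iv_i^\top C_{yy}.$$
Fix $k\le r$, and put $U=(u_1,\dots,u_k)$ and $V=(v_1,\dots,v_k)$. Write $x=x'+x''$, where $x'$ is the orthogonal projection of $x\in\mathbb R^{d_x}$ onto $\operatorname{span}U$. Split $y\in\mathbb R^{d_y}$ in the same way using $V$. The expansion of $A$ gives
$$\|(Ay)'\|\ge\sigma_k\|y'\|,\qquad\|(Ay)''\|\le\sigma_{k+1}\|y''\|.\tag{1}$$
For $\Phi\in\mathbb R^{d_x\times k}$ of rank $k$, the largest principal angle $\theta_{\max}(\Phi,U)$ is the largest angle that a nonzero vector of $\operatorname{span}\Phi$ makes with $\operatorname{span}U$. Thus
$$\tan\theta_{\max}(\Phi,U)\le\tau\iff\|x''\|\le\tau\|x'\|\ \text{ for all }x\in\operatorname{span}\Phi.\tag{2}$$

Given $\Phi$ and $\Psi$, each with $k$ orthonormal columns, a *half-step* approximately minimizes
$$l(W)=\tfrac1{2n}\|X^\top W-Y^\top\Psi\|_F^2+\tfrac{r_x}2\|W\|_F^2 .$$
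The gradient is $C_{xx}W-C_{xy}\Psi$ and the minimizer is $A\Psi$. The solver starts from
$$W_0=\Phi(\Phi^\top C_{xx}\Phi)^{-1}\Phi^\top C_{xy}\Psi=PA\Psi,\tag{3}$$
where $P$ is the orthogonal projection onto $\operatorname{span}\Phi$. It returns $\tilde\Phi=A\Psi+\xi$, and we call $\xi$ its error. The new $\Phi$ is an orthonormal basis of $\operatorname{span}\tilde\Phi$.

Iteration $t=0,1,\dots$ of TALS-CCA computes $\Phi_{t+1}$ from $(\Phi_t,\Psi_t)$ by a half-step. It then computes $\Psi_{t+1}$ from $(\Psi_t,\Phi_{t+1})$ by a half-step with $X$ and $Y$ exchanged. Set
$$\theta_t=\max\{\theta_{\max}(\Phi_t,U),\theta_{\max}(\Psi_t,V)\},\qquad\rho=\frac{\sigma_k^2-\sigma_{k+1}^2}{\sigma_k^2},\qquad m(\tau)=\Big\lceil2\sqrt\kappa\,\ln\frac{12(1+\tau)}\rho\Big\rceil,$$
where $\kappa$ is the larger of the condition numbers of $C_{xx}$ and $C_{yy}$.

Let $d=\max\{d_x,d_y\}$ and $\mathrm{nnz}(X,Y)=\mathrm{nnz}(X)+\mathrm{nnz}(Y)$. As in [1], a product of a covariance matrix with a vector is charged $O(\mathrm{nnz}(X,Y))$ operations. Inside $O(\cdot)$, $\log s$ means $\max\{1,\ln s\}$, and all implied constants are absolute.

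**Theorem 1** *Let $\sigma_k>\sigma_{k+1}$, $\theta_0<\pi/2$ and $0<\epsilon<1$, and put $\tau_t=e^{-\rho t/4}/\cos\theta_0$. Suppose that, for every $t$, each solve in iteration $t$ either*

*(a) runs at least $m(\tau_t)$ steps of AGD, or*

*(b) uses any method whose error has norm at most $\frac{\sigma_k^2-\sigma_{k+1}^2}{12}\min\{\sin\theta_t,\cos\theta_t\}$.*

*Then $\Phi_T^\top C_{xx}\Phi_T=\Psi_T^\top C_{yy}\Psi_T=I$ and $\tan\theta_T\le\epsilon$ for*
$$T=\Big\lceil\frac4\rho\ln\frac1{\epsilon\cos\theta_0}\Big\rceil .$$
*With $m(\tau_t)$ AGD steps per solve, the total running time is*
$$O\!\left(\frac{k\,\mathrm{nnz}(X,Y)\sqrt\kappa}{\rho}\Big(\log\frac1{\cos\theta_0}\log\frac1{\rho\cos\theta_0}+\log\frac1\epsilon\log\frac1\rho\Big)+\frac{k^2d}\rho\log\frac1{\epsilon\cos\theta_0}\right).\tag{4}$$

**Proof** We have $\tan\theta_0\le\tau_0$. Suppose that $\tan\theta_t\le\tau_t$, so that $m(\tau_t)\ge m(\tan\theta_t)$. Lemma 2 below, with $\theta=\theta_t$, applies to the first half-step. In particular $\theta_{\max}(\Phi_{t+1},U)\le\theta_t$, so it applies to the second as well. Hence both new iterates are well defined and orthonormal, and
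$$\tan\theta_{t+1}\le(1-\rho/4)\tan\theta_t\le\tau_{t+1}.$$
By induction, $\tan\theta_T\le\tau_T\le\epsilon$.

For the cost, let $\ell=\ln(1/\cos\theta_0)$. We have $\tau_t\le e^\ell$ for all $t$, and $\tau_t\le1$ for $t\ge4\ell/\rho$. Therefore
$$\sum_{t<T}m(\tau_t)\le T+2\sqrt\kappa\,\Big(T\ln\frac{24}\rho+\ell\Big(1+\frac{4\ell}\rho\Big)\Big).$$
An AGD step costs $O(k\,\mathrm{nnz}(X,Y))$. Right-hand sides, warm starts and orthonormalizations cost $O(k\,\mathrm{nnz}(X,Y)+k^2d)$ per iteration. Substituting the value of $T$ gives (4). $\square$

**Remark** Theorem 1 contains Theorem 1 of [1]. The iteration count has the same order. Since $\sigma_k^2\le\sigma_1$, we have $1/\rho\le\sigma_1/(\sigma_k^2-\sigma_{k+1}^2)$. Using this inside the logarithms of (4), together with $\sqrt\kappa\le\kappa$, gives the running time stated there. Condition (b) is the tolerance assumed in their proof, with the Frobenius norm relaxed to the operator norm. A difference in indexing is handled in the last remark.

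**Lemma 1** [3, Theorem 2.2.3] *Let $H$ be symmetric positive definite with extreme eigenvalues $\mu\le L$, and let $\beta=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}$. For $f(w)=\frac12w^\top Hw-b^\top w$, with minimizer $w^\star=H^{-1}b$, the AGD iterates*
$$p_j=w_j+\beta(w_j-w_{j-1}),\qquad w_{j+1}=p_j-\tfrac1L(Hp_j-b),\qquad w_{-1}=w_0,\tag{5}$$
*satisfy*
$$f(w_m)-f(w^\star)\le\big(1-\sqrt{\mu/L}\big)^m\Big(f(w_0)-f(w^\star)+\tfrac\mu2\|w_0-w^\star\|_2^2\Big).$$

For $H=C_{xx}$ or $C_{yy}$, we have $f(w)-f(w^\star)=\frac12\|w-w^\star\|^2\ge\frac\mu2\|w-w^\star\|_2^2$. Hence
$$\|w_m-w^\star\|\le\sqrt2\,e^{-m/(2\sqrt\kappa)}\,\|w_0-w^\star\|.\tag{6}$$
AGD on $l$ is the recurrence (5) with $H=C_{xx}$ and with the matrices $C_{xy}\Psi$ and $W_0$ in place of $b$ and $w_0$.

**Lemma 2** *Let $\sigma_k>\sigma_{k+1}$, let $\theta_{\max}(\Phi,U)$ and $\theta_{\max}(\Psi,V)$ be at most $\theta<\pi/2$, and put $\tau=\tan\theta$. Suppose that a half-step from $(\Phi,\Psi)$ either (a) runs at least $m(\tau)$ steps of AGD, or (b) has $\|\xi\|\le\frac{\rho\sigma_k^2}{12}\min\{\sin\theta,\cos\theta\}$. Then $\tilde\Phi$ has rank $k$ and*
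$$\tan\theta_{\max}(\tilde\Phi,U)\le(1-\rho/4)\,\tau .$$
*By symmetry, the same holds with $X$ and $Y$ exchanged.*

**Proof** Fix a nonzero $a\in\mathbb R^k$ and put
$$y=\Psi a,\qquad z=Ay,\qquad x=\tilde\Phi a,\qquad\delta=\|x-z\|.$$
By (1), $\|z'\|\ge\sigma_k\|y'\|\ge\sigma_k\|a\|_2\cos\theta>0$, so we may scale $a$ to make $\|z'\|=1$. Then (1) and (2) give
$$\|z''\|\le\sigma_{k+1}\tau\|y'\|\le\frac{\sigma_{k+1}}{\sigma_k}\tau=\sqrt{1-\rho}\;\tau\le(1-\rho/2)\,\tau.\tag{7}$$
We claim that
$$\delta\le\frac{\rho\tau}{4(1+\tau)}.\tag{8}$$

*Case (a).* By (2), the map $w\mapsto w'$ from $\operatorname{span}\Phi$ to $\operatorname{span}U$ is injective. Both spaces have dimension $k$, so some $w\in\operatorname{span}\Phi$ has $w'=z'$. Consequently
$$\|Pz-z\|\le\|w-z\|=\|w''-z''\|\le2\tau .$$
Now multiply the matrix recurrence (5) on the right by $a$. By (3), this shows that $x$ is the output of a vector AGD run with starting point $Pz$ and minimizer $z$. So (6) gives $\delta\le\sqrt2\cdot\frac\rho{12(1+\tau)}\cdot2\tau$, which implies (8).

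*Case (b).* Since $\|a\|_2\le1/(\sigma_k\cos\theta)$ and $\sigma_k\le1$,
$$\delta=\|\xi a\|\le\frac\rho{12}\min\{\tau,1\}\le\frac{\rho\tau}{6(1+\tau)},$$
which again implies (8).

By (8), $\|x'\|\ge1-\delta>0$. As $a$ was arbitrary, $\tilde\Phi$ has rank $k$. Finally, by (7) and (8),
$$\|x''\|-\Big(1-\frac\rho4\Big)\tau\|x'\|\le\Big(1-\frac\rho2\Big)\tau+\delta-\Big(1-\frac\rho4\Big)\tau(1-\delta)\le(1+\tau)\delta-\frac{\rho\tau}4\le0 .$$
The lemma follows from (2). $\square$

**Remark** Several ingredients come from earlier work.

- Estimating the tangent one vector at a time, as in (7) and the last display, is the method of Hardt and Price [4, Lemma 2.3]. They take bounds on the noise matrix as a hypothesis.
- The warm start and the division of the cost into early and late iterations are due to Ge et al. [2].
- The choice $w'=z'$ is the vector form of the comparison in [1, Lemma 2], which follows [2].
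- Reducing a block iteration with a linear inner solver to a vector iteration is familiar from preconditioned eigensolvers; see Neymeyr [5].

The simplification here is to measure the warm-start error and the admissible error against the same length $\|z'\|$, for the same vector. They are then $2\tau$ and $\rho\tau/(4(1+\tau))$, and their ratio determines $m(\tau)$. No composed recurrence, normalizing matrix, perturbed matrix inverse or trace identity has to be handled. For the same reason, the factors $k$ and $\sigma_1/\sigma_k$ that appear inside the logarithms in [2] do not arise. Later analyses of the noisy power method [6, 7, 8] concern iterations with momentum, which are different algorithms.

**Remark** Read literally, Eq. (2) in the supplement of [1] bounds the error of the solve producing $\Psi_{t+1}$ in terms of $\theta_{t+1}$ instead of $\theta_t$. Theorem 1 holds under this reading too.

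First, $\theta_{t+1}<\pi/2$. Otherwise the tolerance would force an exact solve, and Lemma 2 would give $\theta_{t+1}\le\theta_t<\pi/2$. Next, case (b) of Lemma 2 does not use the iterate being replaced, so it applies to the second half-step with $\theta=\theta_{t+1}$. This yields
$$\tan\theta_{\max}(\Psi_{t+1},V)\le(1-\rho/4)\tan\theta_{t+1},$$
which forces $\theta_{t+1}=\theta_{\max}(\Phi_{t+1},U)$. The bound for the first half-step then gives $\tan\theta_{t+1}\le(1-\rho/4)\tan\theta_t$, as before.

**References**

[1] Z. Xu and P. Li. Towards practical alternating least-squares for CCA. In *NeurIPS*, 2019, with supplementary material.

[2] R. Ge, C. Jin, S. M. Kakade, P. Netrapalli, and A. Sidford. Efficient algorithms for large-scale generalized eigenvector computation and canonical correlation analysis. In *ICML*, 2016. arXiv:1604.03930.

[3] Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

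[4] M. Hardt and E. Price. The noisy power method: A meta algorithm with applications. In *NIPS*, 2014. arXiv:1311.2495.

[5] K. Neymeyr. A geometric theory for preconditioned inverse iteration applied to a subspace. *Mathematics of Computation*, 71:197–216, 2002.

[6] Z. Xu and P. Li. Faster noisy power method. In *ALT*, PMLR 167:1138–1164, 2022.

[7] Z. Xu. On the accelerated noise-tolerant power method. In *AISTATS*, PMLR 206:7147–7175, 2023.

[8] P. Aguié, M. Even, and L. Massoulié. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682, 2026.
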